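# The cost of ambient dimension in regression on vector and function spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the regressors lie on a set of dimension $d$, convergence rates are commonly stated with $d$ in place of the number $q$ of regressors. We determine when the surrounding space can really be ignored, and what it costs otherwise. For regression functions of any Hölder smoothness $\beta$ we find the minimax risk jointly in the sample size and in $q\le\infty$. The bounds match up to constants that depend on neither, apart from a logarithmic factor at finitely many values of $d$. The classical rate holds uniformly in $q$ only up to smoothness $\min(2,1+d/2)$. Further smoothness becomes usable in steps, as the sample size passes successive powers of $q$. On manifolds of smoothness $\alpha$ the threshold is $\min(2\alpha,\alpha+d/2)$. One linear smoother attains all these rates without knowledge of the design. In an infinite-dimensional Banach space the rate is determined by the Rademacher type. In $C[0,1]$ no amount of smoothness allows an improvement on the Nadaraya–Watson estimator.

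## 1 Introduction

Consider the model
$$Y=m(X)+u,\qquad E(u\mid X)=0,\tag{1}$$
where $X$ takes values in a separable Banach space $\Xi$ and its distribution $P_X$ is concentrated on a set of dimension $d$. The set may be a manifold or a fractal, and $P_X$ may have mass points.

Kankanala, Schafgans and Zinde-Walsh (2023), henceforth KSZ, show that the variance of kernel estimators under such distributions is governed by the probability of a small cube, and hence by $d$; see also Schafgans and Zinde-Walsh (2026). They observe that singularity thereby softens the curse of dimensionality. Their theory for the Nadaraya–Watson (NW) estimator covers vector and function spaces alike. Their theory for the local linear estimator requires a fixed finite dimension and an invertible moment matrix.

This difference raises a question about all estimators. For Lipschitz $m$, the space around the support plays no role. To exploit $\ell$ derivatives, a local polynomial in $R^q$ needs of order $q^\ell$ coefficients, and in a function space it needs infinitely many. How much of that cost is unavoidable? We answer this in three settings:

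(*i*) $\Xi=R^q$ with the Euclidean norm, where $q$ is unrestricted relative to the sample size $n$, and $q=\infty$ denotes Hilbert space.

(*ii*) $\Xi$ is any infinite-dimensional Banach space.

(*iii*) $\Xi$ is a finite product of vector and function spaces, with the maximum of the component norms.

Items A–E relate the results to earlier work. All rates refer to squared error.

**A** In $R^d$ the optimal rate for smoothness $\beta$ is $n^{-2\beta/(2\beta+d)}$ (Stone, 1982). Bickel and Li (2007) obtain it for local linear regression on a manifold in $R^q$. Kpotufe (2011) treats Lipschitz functions on metric spaces. Nakada and Imaizumi (2020) and Jiao et al. (2023) come close to this rate for every $\beta$ on sets of Minkowski dimension $d$, with constants that grow with $q$. We know of no matching upper and lower bounds in $q$.

**B** We give such bounds. For large $n$, the ambient space divides the effective sample size by $q^{\theta(\beta)}$, where
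$$\theta(\gamma)=\Big(1-\frac{1+d/2}{\gamma}\Big)_+ +\sum_{i\ge2}\Big(1-\frac i\gamma\Big)_+ .\tag{2}$$
For large $\beta$ this exponent is about half of the one suggested by counting coefficients. Theorem 1 gives the risk for every $n$ and $q$. Theorem 2 does the same for supports of any given smoothness.

**C** Kernel and local linear estimators on function spaces are studied by Ferraty and Vieu (2006) and Ferraty and Nagy (2022), and local polynomials by Jirak et al. (2025). The lower bounds of Mas (2012), Meister (2016) and Adcock et al. (2025) address designs of infinite intrinsic dimension, for which rates are slower than any power of $n$. Here the intrinsic dimension is finite, so any loss relative to Stone's rate is due to the surrounding space.

**D** In an infinite-dimensional space whose Rademacher types have supremum $p$, the usable smoothness is $\min\{\beta,\,2,\,1+d(1-1/p)\}$ (Theorem 3). For pointwise estimation it is at most $1$ in every such space (Theorem 4).

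**E** The main technical step expands $m$ into multilinear forms whose arguments belong to different scales, and identifies the combination of scales that is hardest to estimate. Several ingredients are borrowed. Chaining of Taylor polynomials goes back to Kolmogorov and Tikhomirov (1959). The exponent $1+d(1-1/p)$ is dual to the entropy exponent for convex hulls (Carl, Kyrezi and Pajor, 1999), and the link between type and shattering is due to Gurvits (2001). Random sign tensors are used as in Varopoulos (1974). Ghorbani et al. (2021) find stepwise learning curves in a different problem, kernel ridge regression on high-dimensional spheres.

Section 2 gives the assumptions and the estimator, Section 3 the theorems, and Section 4 examples. Section 5 concludes. Appendix A states the technical results, which are proved in Appendix B. Appendix C proves the theorems.

## 2 The set-up

### 2.1 The regression function

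Fix $\beta>0$ and put $\ell=\lceil\beta\rceil-1$. Derivatives are Fréchet derivatives. The norm of a multilinear form is its supremum over unit vectors. Let $\mathcal F_\beta$ be the set of functions $m:\Xi\to R$ such that, for all $x,x'$,
$$\|D^km(x)\|\le1\quad(0\le k\le\ell),\qquad \|D^\ell m(x)-D^\ell m(x')\|\le\|x-x'\|^{\beta-\ell}.$$

**Assumption 1** *The observations $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. and satisfy (1), with $|Y|\le1$ and $m\in\mathcal F_\beta$.*

### 2.2 The estimator

Given $x_1,\dots,x_{n+1}\in\Xi$, write $\mathbf m=(m(x_1),\dots,m(x_{n+1}))^T$. Let $H=H(x_1,\dots,x_{n+1})$ minimize
$$J(H)=\sup_{m\in\mathcal F_\beta}|\mathbf m-H\mathbf m|^2+\sum_{i,j}H_{ij}^2\tag{3}$$
over the $(n+1)\times(n+1)$ matrices with zero diagonal. Here $|\cdot|$ is the Euclidean norm. The criterion is strongly convex in $H$ and continuous in the points. Thus $H$ is unique, continuous in the points and equivariant under their permutations. Define
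$$\widehat m(x)=\sum_{i=1}^nH_{n+1,i}(X_1,\dots,X_n,x)\,Y_i.\tag{4}$$

This linear smoother depends on $\beta$ and uses no information about $P_X$. It combines minimax linear weights (Donoho, 1994) with the device of adding the evaluation point to the design (Vovk, 2001; Forster and Warmuth, 2002).

### 2.3 The conditioning probability measures

Fix $d>0$, an integer $q_0\ge d$ and a constant $M$.

**Definition 1** *$P_X\in\mathcal P_1(d)$ if, for every $h\in(0,1]$, its support can be covered by at most $Mh^{-d}$ balls of radius $h$.*

**Definition 2** *For $\alpha>1$, $P_X\in\mathcal P_\alpha(d)$ if $X=\Psi(V)$, where $V\in R^{q_0}$ has a distribution in $\mathcal P_1(d)$ and $\Psi:R^{q_0}\to\Xi$. The derivatives of $\Psi$ of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $M$, and the last of them is Hölder with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $M$.*

Neither $V$ nor $\Psi$ is observed. Definition 2 covers smooth functional dependence among the regressors, including compact $C^\alpha$ manifolds with boundedly many charts of bounded norm.

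A distribution is *$d$-regular* (Ahlfors regular) if, for some $K$,
$$K^{-1}h^d\le P(B(x,h))\le Kh^d\tag{5}$$
at all support points and for all $h\le1$. With $d=sq$ this corresponds to the class $\mathcal A(s)$ of KSZ. Products of Cantor or uniform distributions provide $d$-regular distributions on $R^{\lceil d\rceil}$. For suitable $M$, Definition 1 covers any finite mixture of mass points and regular distributions with exponents at most $d$.

For a class $\mathcal P$ of designs, the minimax risk is
$$R_n(\mathcal P)=\inf_{\widetilde m}\ \sup\ E\int(\widetilde m-m)^2\,dP_X.$$
The supremum is over all distributions satisfying Assumption 1 with $P_X\in\mathcal P$.

Throughout, $M$ is sufficiently large in terms of the other fixed parameters. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $\alpha,\beta,d,q_0,M,K$. **They never depend on $n$ or $q$.**

## 3 Minimax rates

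### 3.1 Regression on $R^q$ and on Hilbert space

We use the convention $\infty^0=1$.

**Theorem 1** *Let $\Xi=R^q$ be Euclidean, $d\le q\le\infty$, and let $\theta$ be given by (2). For all $n\ge1$,*
$$R_n(\mathcal P_1(d))\ \asymp\ \min_{0<\gamma\le\beta}\Big(\frac{q^{\theta(\gamma)}}{n}\Big)^{2\gamma/(2\gamma+d)},\tag{6}$$
*and the estimator (4) attains the upper bound. If $1+d/2$ equals $\beta$ or an integer smaller than $\beta$, the upper bound carries the additional factor $(\log en)^{2\ell+2}$.***Remarks.** 1. The minimum is attained at $\beta$ or at one of the numbers $1+d/2,2,3,\dots$ below $\beta$. As $n$ grows, the minimizing $\gamma$ passes through these values in increasing order. It is the smoothness that the sample can exploit.

2. For $d>2$, the rate $n^{-4/(4+d)}$ associated with local linear estimation holds in every ambient dimension, Hilbert space included, with no invertibility condition. No faster rate holds uniformly in $q$, however large $\beta$ is.

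3. For an arbitrary norm on $R^q$, such as the one whose balls are cubes, the upper bound holds with $1$ in place of $1+d/2$ in (2). No logarithmic factor is then needed. See the end of the proof of Lemma A.3.

To state the result for smoother supports, set $\lambda_1=\alpha+d/2$ and $\lambda_i=i\alpha$ for $i\ge2$. For $0\le k\le\ell$ put
$$\beta_k=\beta+k(\alpha-1),\qquad\theta_k(\gamma)=\sum_{i=1}^k(1-\lambda_i/\gamma)_+,$$
and define
$$\rho_\alpha(n,q)=\max_{0\le k\le\ell}\ \min_{0<\gamma\le\beta_k}\Big(\frac{q^{\theta_k(\gamma)}}n\Big)^{2\gamma/(2\gamma+d)}.$$
Call $d$ *exceptional* if $\lambda_1\in\{\lambda_2,\dots,\lambda_k,\beta_k\}$ for some $1\le k\le\ell$. Given $\alpha$ and $\beta$, there are finitely many such values.

**Theorem 2** *Let $\alpha\ge1$ and let $\Xi=R^q$ be Euclidean, $q_0\le q\le\infty$. For all $n\ge1$,*
$$R_n(\mathcal P_\alpha(d))\asymp\rho_\alpha(n,q),$$
*and (4) attains the upper bound. For exceptional $d$, the upper bound carries the additional factor $(\log en)^{2\ell+2}$.*

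For $q\ge n$ the rate is
$$\rho_\alpha(n,q)=n^{-2\gamma/(2\gamma+d)},\qquad\gamma=\min\{\beta,\ 2\alpha,\ \alpha+d/2\}.$$
In local coordinates $m$ need only have smoothness $\min(\alpha,\beta)$. Yet up to twice the smoothness of the manifold can be used at no cost in $q$.

The lower bound does not rely on an unknown design or on a disconnected support.

**Proposition 1** *Let $V$ have any $d$-regular distribution on $R^{q_0}$, and let $\alpha\ge1$. For every $n$ and $q\ge q_0$ there is a $1$-Lipschitz $C^\infty$ map $\psi:R^{q_0}\to R^{q-q_0}$ such that $X=(V,\psi(V))$ has a distribution $P_X\in\mathcal P_\alpha(d)$ with*
$$R_n(\{P_X\})\ge c\,\rho_\alpha(n,q).$$

### 3.2 Regression on Banach spaces and their products

The space $\Xi$ has *type* $p\in[1,2]$ if there is a constant $T$ such that
$$E\Big\|\sum_i\sigma_ix_i\Big\|\le T\Big(\sum_i\|x_i\|^p\Big)^{1/p}$$
for all finite families $x_i$, where the $\sigma_i$ are independent symmetric signs. Let $p(\Xi)$ be the supremum of such $p$. In this subsection the constants, including the required size of $M$, may also depend on $\Xi$.

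**Theorem 3** *Let $\Xi$ be infinite-dimensional, let $p=p(\Xi)$, and put*
$$\beta_*=\min\{\beta,\ 2,\ 1+d(1-1/p)\}.$$
*For every $\epsilon>0$,*
$$c\,n^{-2\beta_*/(2\beta_*+d)}\le R_n(\mathcal P_1(d))\le C_\epsilon\,n^{-2\beta_*/(2\beta_*+d)+\epsilon}.$$
*The upper bound holds with $\epsilon=0$ in each of the following cases:*

*(a) $\beta_*\le1$, in which case the NW estimator attains it;*

*(b) $\Xi$ has type $p$ and $\min(\beta,2)\ne1+d(1-1/p)$.*

**Remarks.** 1. We have $p(L^r)=\min(r,2)$ for $1\le r<\infty$, and $p(C[0,1])=1$. In $C[0,1]$ and in $L^1$, the NW estimator is therefore rate optimal over $\mathcal P_1(d)$ for every $\beta$.

2. For a finite product, $p(\Xi)$ is the smallest of the values for the components. Hence Theorem 3 also covers setting (*iii*).

The results of KSZ are pointwise. Under that criterion the limit on usable smoothness is lower.

**Theorem 4** *Every infinite-dimensional Banach space carries a $d$-regular distribution $P_X$ with the following property. For every $\beta\ge1$, every $n$ and every support point $x$,*
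$$\inf_{\widetilde m}\ \sup\ E(\widetilde m(x)-m(x))^2\asymp n^{-2/(2+d)}.$$
*The supremum is over distributions satisfying Assumption 1 with this $P_X$. The NW estimator attains the rate.*

Thus in a function space, conditions on small ball probabilities alone cannot guarantee pointwise bias $O(h^2)$ together with variance $O(1/(nP_X(B(x,h))))$.

## 4 Examples

### 4.1 Regressors on a Lipschitz curve

For $d=1$ and $\beta=2$, Theorem 1 gives
$$R_n\asymp\min\{n^{-3/4},\ q^{1/5}n^{-4/5}\}.$$
The familiar exponent $4/5$ takes over at $n\asymp q^4$.

### 4.2 Regressors on a curve of bounded curvature

For $d=1$, $\alpha=2$ and $\beta=3$, Theorem 2 gives
$$R_n\asymp\max\big\{n^{-6/7},\ \min\{n^{-5/6},\ q^{1/3}n^{-8/9}\}\big\}.$$
The ambient dimension disappears from the risk once $n\ge q^{21/2}$.

### 4.3 Several steps

Take $d=7$ and $\beta=4$ in Theorem 1.

| Sample size | Usable smoothness | Order of $R_n$ |
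|---|---|---|
| $n\le q^{11/7}$ | 2 | $n^{-4/11}$ |
| $q^{11/7}\le n\le q^{24/7}$ | 3 | $(q^{1/3}/n)^{6/13}$ |
| $n\ge q^{24/7}$ | 4 | $(q^{3/4}/n)^{8/15}$ |

A local cubic fit has of order $q^3$ coefficients, whereas the unavoidable cost is $q^{3/4}$.

## 5 Conclusions

Low intrinsic dimension removes the effect of the surrounding space only up to a threshold of smoothness. Beyond that threshold the cost is an explicit power of $q$. In infinite dimension the rate stops improving, at a level fixed by the geometry of the space.

The results have limits. We do not determine the logarithmic factors at exceptional $d$. The least favourable design in Proposition 1 depends on $n$ and $q$, and particular designs can be easier. We make no claim that the convex program (3) can be solved efficiently.

## A The general technical results

**Lemma A.1** *Suppose that, almost surely, the points $X_1,\dots,X_{n+1}$ admit a subspace of $R^{n+1}$ of dimension at most $N$ within distance $a\sqrt{n+1}$ of every $\mathbf m$, $m\in\mathcal F_\beta$. Then the risk of (4) is at most $2a^2+3N/(n+1)$.*

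The rate comes from a linear program. Let $q<\infty$ and $\tau=d^{-1}\log_2q$. For $0\le k\le\ell$ and $t\ge0$, call $y=(y_0,\dots,y_k)$ *feasible for $t$* if
$$y_0\ge0,\qquad0\le y_1,\dots,y_k\le\tau,\qquad\sum_iy_i=t.$$
Its *levels* are $z_0=y_0$ and $z_i=z_{i-1}+y_{k+1-i}$ for $1\le i\le k$. Its cost is
$$\operatorname{cost}(y)=\beta_ky_0+\sum_{i=1}^k\lambda_iy_i=(\beta-k)z_0+\alpha\sum_{i=1}^kz_i+\frac d2y_1,\tag{A.1}$$
where $y_1$ is read as $0$ if $k=0$. Let $\Phi_k(t)$ be the least cost and $\Phi=\min_k\Phi_k$.

**Lemma A.2** *(a) The equation $2^{-2\Phi(t)}=2^{dt}/n$ has a unique root $t_n\ge0$. It satisfies $2^{dt_n}\le n$, and the common value of the two sides is $\rho_\alpha(n,q)$. For $q\ge n$ this value equals $\rho_\alpha(n,\infty)$.*

*(b) If $d$ is not exceptional, the minimizer defining $\Phi_k(t)$ is unique. Its levels $z^*(t)$ satisfy $|z^*(t)-z^*(s)|_\infty\le|t-s|$. Every $y$ feasible for $t$ satisfies*
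$$\operatorname{cost}(y)\ge\Phi_k(t)+c\,|z-z^*(t)|_\infty.$$

The next lemma is the main step in the upper bound.

**Lemma A.3** *Let $\Xi=R^q$ be Euclidean with $q<\infty$. Let $x_1,\dots,x_{n+1}$ lie in the support of some $P_X\in\mathcal P_\alpha(d)$. For every $t\ge0$ there is a subspace of $R^{n+1}$ of dimension at most $C2^{dt}$ within distance $C2^{-\Phi(t)}\sqrt{n+1}$ of every $\mathbf m$, $m\in\mathcal F_\beta$. For exceptional $d$, both bounds are multiplied by $(1+t)^{\ell+1}$.*

The last two lemmas serve the lower bounds. Write $[b]=\{1,\dots,b\}$, and let $e_1,\dots,e_b$ be the standard basis of $R^b$.

**Lemma A.4** *Let $k\ge1$ and $n_1,\dots,n_k\le b$, with $n_k$ dividing $b$. Put $I=[n_1]\times\dots\times[n_k]$. There are unit vectors $g_a\in R^b$, $a\in I$, with the following property. For at least three quarters of the arrays $\sigma\in\{\pm1\}^I$ there is a $k$-linear form $T_\sigma$ on $R^b$ such that $\|T_\sigma\|\le C_k$ and*
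$$T_\sigma[e_{a_1},\dots,e_{a_{k-1}},g_a]=\sigma_a\,n_k^{-1/2}\qquad\text{for all }a\in I.$$

**Lemma A.5** *Let $\varphi_1,\dots,\varphi_N$ be $[0,1]$-valued measurable functions with disjoint supports, such that $P_X(\varphi_a=1)\ge c/N$ and $P_X(\varphi_a\ne0)\le C/N$. Let $\Sigma\subset\{\pm1\}^N$ be nonempty. Assume that, for each $a$, at least half of its members stay in $\Sigma$ when the $a$th sign is reversed. Assume also that, for each $\sigma\in\Sigma$, some $m_\sigma\in\mathcal F_\beta$ equals $A\sum_a\sigma_a\varphi_a$ almost surely under $P_X$. Then*
$$R_n(\{P_X\})\ge c'\min(A^2,N/n),$$
*where $c'>0$ depends only on $c$ and $C$.*

## B Proofs of general technical results

**Proof of Lemma A.1.** Add an independent observation $(X_{n+1},Y_{n+1})$ and let $\mathbf Y=(Y_1,\dots,Y_{n+1})^T$. Since $H$ has zero diagonal, $\widehat m(X_{n+1})=(H\mathbf Y)_{n+1}$. By exchangeability and equivariance, the risk equals $E|H\mathbf Y-\mathbf m|^2/(n+1)$. Given the regressors, the errors are independent and centred, with variance at most $1$. So the risk is at most $EJ(H)/(n+1)$.

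Let $\Pi$ be the orthogonal projection on the given subspace, and let $H'=\Pi-\operatorname{diag}\Pi$. We have $\sum_{i,j}\Pi_{ij}^2\le N$ and $|m|\le1$. Hence $|\mathbf m-H'\mathbf m|\le a\sqrt{n+1}+\sqrt N$, and
$$J(H)\le J(H')\le2a^2(n+1)+3N.\qquad\blacksquare$$

**Proof of Lemma A.2.** Regard $\beta_k,\lambda_1,\dots,\lambda_k$ as the prices of $y_0,y_1,\dots,y_k$. Let $y^*(t)$ fill the coordinates to capacity in order of increasing price, until the total is $t$.

(a) For feasible $y$ and $0<\gamma\le\beta_k$,
$$\operatorname{cost}(y)-\gamma t=(\beta_k-\gamma)y_0+\sum_{i\ge1}(\lambda_i-\gamma)y_i\ge-\tau\gamma\theta_k(\gamma).$$
Equality holds for $y^*$ when $\gamma$ is the highest price that it pays, or the lowest price if $t=0$. Thus, with $N=2^{dt}$,
$$2^{-2\Phi(t)}=\max_k\ \min_{0<\gamma\le\beta_k}\big(q^{\theta_k(\gamma)}/N\big)^{2\gamma/d}.$$
Each expression on the right decreases in $N$. It meets the increasing function $N/n$ at height $(q^{\theta_k(\gamma)}/n)^{2\gamma/(2\gamma+d)}$. This identifies the common value.

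Since $\Phi(0)=0$ and $\Phi\ge0$, the root has $1\le N\le n$. If $q\ge n$, the capacities are inactive for $N\le n$. Then $\Phi_k(t)$ is $t$ times the lowest price, which gives $\rho_\alpha(n,\infty)$.

(b) For $k=0$ there is only one feasible point. Otherwise let $g>0$ be the smallest difference between two prices. If $y_i<y_i^*$ and $y_l>y_l^*$, then coordinate $i$ is used by $y^*$ and coordinate $l$ is not full. So $i$ is cheaper than $l$. Hence
$$\operatorname{cost}(y)-\operatorname{cost}(y^*)\ge\tfrac g2|y-y^*|_1\ge\tfrac g2|z-z^*|_\infty.$$
Every coordinate of $y^*(t)$ is nondecreasing in $t$, so $|y^*(t)-y^*(s)|_1=|t-s|$. $\blacksquare$

**Proof of Lemma A.3.** For $\alpha>1$, write $x_i=\Psi(v_i)$ with $v_i$ in the support of $V$. For $\alpha=1$, take $v_i=x_i$ and let $\Psi$ be the identity. In that case all the polynomials in $v$ below are constants, so the dimension of $v$ plays no role.

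Let $S=\{v_1,\dots,v_{n+1}\}$, and let $\mu$ be the empirical distribution of the $v_i$. We approximate $m\circ\Psi$ in $L^2(\mu)$.

*Step 1: nested cells.* For $j\ge0$, let $S_j$ be a maximal subset of $S$ whose mutual distances exceed $2^{1-j}$. Then $|S_j|\le M2^{dj}$. Choose $J$ with $S_J=S$. Put $\pi_J(v)=v$, and for $j<J$ let $\pi_j(v)$ be a point of $S_j$ nearest to $\pi_{j+1}(v)$, with ties broken by a fixed order.

Thus $\pi_{j+1}$ determines $\pi_j$, and $\|\pi_{j+1}-\pi_j\|\le2^{1-j}$. The sets on which $\pi_j$ is constant are the *$j$-cells*. The balls $B_j=B(\pi_j(v),2^{2-j})$ contain $v$ and decrease as $j$ grows.

*Step 2: expansion over several scales.* Let $\Psi_j$ be the Taylor polynomial of $\Psi$ of degree $\lceil\alpha\rceil-1$ at $\pi_j$, and put $\xi_j=\Psi_j-\Psi_{j-1}$ for $j\ge1$. Let $P_j$ be the Taylor polynomial of $m$ of degree $\ell$ at $\Psi(\pi_j)$. Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$. Each of these polynomials is determined by the $j$-cell.

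On $B_j$, Taylor's formula gives
$$\|\xi_j(v)\|\le C2^{-\alpha j},\qquad\|D^kQ_j(\Psi_j(v))\|\le C2^{-(\beta-k)j}\quad(0\le k\le\ell).\tag{B.1}$$
For the second bound with $j\ge1$, note that $\Psi_j(v)$ is within $C2^{-j}$ of both $\Psi(\pi_j)$ and $\Psi(\pi_{j-1})$, and compare $D^kP_j$ and $D^kP_{j-1}$ with $D^km$. For $j=0$ it follows from the bounds on the derivatives of $m$.

For $v\in S$ we have
$$m(\Psi(v))=\sum_{j=0}^JQ_j(\Psi(v)),\qquad\Psi(v)-\Psi_j(v)=\sum_{i=j+1}^J\xi_i(v).$$
Expand each polynomial $Q_j$ about $\Psi_j(v)$. This gives the finite sum
$$m\circ\Psi=\sum_{k=0}^\ell\ \sum_{\mathbf j:\ j_0<j_1\le\dots\le j_k}f_{\mathbf j},\qquad f_{\mathbf j}(v)=\kappa_{\mathbf j}\,D^kQ_{j_0}(\Psi_{j_0}(v))[\xi_{j_1}(v),\dots,\xi_{j_k}(v)],$$
where $0<\kappa_{\mathbf j}\le1$ are combinatorial coefficients. By (B.1),
$$|f_{\mathbf j}|\le C2^{-w(\mathbf j)},\qquad w(\mathbf j)=(\beta-k)j_0+\alpha(j_1+\dots+j_k).\tag{B.2}$$

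*Step 3: approximation of one term.* Define
$$\delta=\min_{0\le i\le k}\{j_i+(k-i)\tau\},\qquad\delta'=\min_{0\le i<k}\{j_i+(k-1-i)\tau\},$$
with $\delta'=\infty$ if $k=0$. We claim that, for each $s\ge0$, there is a space $L$ of dimension at most $C2^{ds}$, not depending on $m$, such that
$$\operatorname{dist}(f_{\mathbf j},L)\le\begin{cases}0,&s\ge\delta,\\ C\,2^{-w(\mathbf j)-\frac d2(s-\delta')_+},&s<\delta.\end{cases}\tag{B.3}$$

Fix $i\le k$, and insert only the first $i$ arguments into the form defining $f_{\mathbf j}$. On each $j_i$-cell the result is a polynomial in $v$ of bounded degree, with values in the $(k-i)$-linear forms. Because the balls are nested, its norm on $B_{j_i}$ is at most
$$C2^{-(\beta-k)j_0-\alpha(j_1+\dots+j_i)}.$$
Expand it in the monomials $p_\nu(v)$ of $2^{j_i-2}(v-\pi_{j_i})$. The coefficients are fixed linear combinations of boundedly many values on the ball, so they obey the same bound.

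Consequently $f_{\mathbf j}(v)=2^{-w(\mathbf j)}\langle\omega,U(v)\rangle$, where $\omega$ lists the rescaled coefficients for all cells, and
$$U(v)=\mathbf 1_{\pi_{j_i}(v)}\otimes(p_\nu(v))_\nu\otimes2^{\alpha j_{i+1}}\xi_{j_{i+1}}(v)\otimes\dots\otimes2^{\alpha j_k}\xi_{j_k}(v).$$
Here $\mathbf 1_{\pi_{j_i}(v)}$ is the coordinate vector indexed by the cell. The map $U$ does not depend on $m$ and satisfies $|U|\le C$. It takes values in a space of dimension at most $C2^{dj_i}q^{k-i}$. Choosing the $i$ that attains $\delta$ proves the first line of (B.3).

If $s\le\delta'$, the second line is (B.2) with $L=\{0\}$. Otherwise choose the $i<k$ that attains $\delta'$. Fixing all but one index of a multilinear form leaves a vector whose Euclidean norm is at most the norm of the form. Therefore
$$|\omega|^2\le C2^{dj_i}q^{k-i-1}=C2^{d\delta'}.$$
The matrix $\int UU^Td\mu$ has trace at most $C$, so its $(N+1)$st eigenvalue is at most $C/(N+1)$. Let $L$ be spanned by the coordinates of $U$ along the first $N=\lfloor2^{ds}\rfloor$ eigenvectors, or along all of them if there are fewer. The squared error is at most $C2^{-2w(\mathbf j)}2^{d(\delta'-s)}$. This proves (B.3).

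*Step 4: comparison with the linear program.* Suppose $0\le s<\delta$. Put
$$z_k=s,\qquad z_i=\big(\min(s,\delta')-(k-1-i)\tau\big)_+\quad(i<k).$$
These are the levels of a vector $y$ feasible for $s$. Indeed, for $k\ge1$ we have $y_1=(s-\delta')_+\le\tau$, because $s<\delta\le\delta'+\tau$. The other increments are at most $\tau$ by construction.

The definitions of $\delta$ and $\delta'$ give $z_i\le j_i$ for every $i$. Let $\kappa=\beta-\ell\in(0,1]$. All coefficients in $w$ are at least $\kappa$, so (A.1) yields
$$w(\mathbf j)+\tfrac d2(s-\delta')_+\ \ge\ \operatorname{cost}(y)+\kappa|\mathbf j-z|_\infty.\tag{B.4}$$

*Step 5: allocation of dimensions.* Suppose first that $d$ is not exceptional. By Lemma A.2(b), the right side of (B.4) is at least $\Phi_k(s)+c_1|\mathbf j-z^*(s)|_\infty$, for some $0<c_1\le\kappa$.

Put $\Delta=|\mathbf j-z^*(t)|_\infty$ and $\eta=c_1/(2\beta_k+2c_1)$. Assign to the term $\mathbf j$ the value $s=t-\eta\Delta$.

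If $s\ge0$, use the space from (B.3). We have $\Phi_k(t)\le\Phi_k(s)+\beta_k(t-s)$, and $z^*$ is $1$-Lipschitz. Hence the error is either zero or at most
$$C2^{-\Phi_k(t)+\beta_k\eta\Delta-c_1(1-\eta)\Delta}=C2^{-\Phi_k(t)-c_1\Delta/2}.$$

If $s<0$, use $L=\{0\}$. Then $\Delta>t$, while $z^*(t)\in[0,t]^{k+1}$, so $|\mathbf j|_\infty\ge\Delta$. Thus $w(\mathbf j)\ge c_1\Delta$. Also $\Phi_k(t)\le\beta_kt\le c_1\Delta/2$. The same error bound follows from (B.2).

Take the sum of all these spaces. Its dimension and its approximation error are at most
$$C\sum_{k,\mathbf j}2^{d(t-\eta\Delta)}\le C2^{dt}\qquad\text{and}\qquad C\sum_{k,\mathbf j}2^{-\Phi_k(t)-c_1\Delta/2}\le C2^{-\Phi(t)}.$$
Both estimates use the fact that at most $C(1+r)^{k+1}$ integer vectors have $\Delta\le r$.

For exceptional $d$, take $s=t$ when $|\mathbf j|_\infty\le2\beta_kt/\kappa$, and $L=\{0\}$ otherwise. There are at most $C(1+t)^{k+1}$ terms of the first kind. By (B.3) and (B.4), each has error at most $C2^{-\Phi_k(t)}$. By (B.2), the remaining terms sum to at most $C2^{-\beta_kt}\le C2^{-\Phi_k(t)}$. $\blacksquare$

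The Euclidean structure was used only to obtain the term $\frac d2(s-\delta')_+$ in (B.3). Omitting that term proves the lemma for any norm, with $\lambda_1=\alpha$. The prices are then always distinct. This justifies Remark 3 after Theorem 1.

**Proof of Lemma A.4.** Split $[b]$ into blocks $I_1,\dots,I_{n_k}$ of equal size. Write $a=(a',a_k)$. Take independent symmetric signs $\varepsilon(a',l)$, $l\in[b]$, and set
$$g_a=\sqrt{n_k/b}\,\sum_{l\in I_{a_k}}\varepsilon(a',l)\,e_l.$$
For $l\in I_{a_k}$, give $T_\sigma$ the entry $b^{-1/2}\sigma_a\varepsilon(a',l)$ at index $(a',l)$. Set its other entries to zero. The required identity follows by substitution.

Fix $\sigma$. The nonzero entries of $T_\sigma$ are independent signs times $b^{-1/2}$. For fixed unit arguments, Hoeffding's inequality gives
$$P\big(|T_\sigma[x_1,\dots,x_k]|>r\big)\le2e^{-br^2/2}.$$
The unit sphere has a $1/(2k)$-net with at most $(4k+1)^b$ points. The norm $\|T_\sigma\|$ is at most twice the maximum over arguments from this net. Hence
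$$P(\|T_\sigma\|>C_k)\le2(4k+1)^{kb}e^{-bC_k^2/8}\le1/4$$
for large enough $C_k$. Averaging over $\sigma$ shows that some realization of $\varepsilon$ has the stated property. $\blacksquare$

**Proof of Lemma A.5.** We follow Assouad's method (Tsybakov, 2009). Take $Y\in\{\pm1\}$. For means $f,f'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence between the corresponding laws is at most $\frac43(f-f')^2$.

The class $\mathcal F_\beta$ is closed under multiplication by numbers in $[0,1]$. We may therefore replace $A$ by $A'$, where $A'^2$ is a small constant multiple of $\min(A^2,N/n)$. The sample distributions for two arrays differing in one sign then have divergence at most $1/2$. Their total variation distance is at most $1/2$, by Pinsker's inequality.

Suppose that the two arrays differ at $a$. On $\{\varphi_a=1\}$, the two squared errors of any estimator sum to at least $2A'^2$. The two risks restricted to this set therefore sum to at least $A'^2c/N$. At least half of $\Sigma$ splits into such pairs. Averaging over $\Sigma$ and summing over $a$ gives the lower bound $cA'^2/4$. $\blacksquare$

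## C Proofs of the proposition and theorems

Fix a $C^\infty$ function $\chi:R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. On a Euclidean space write
$$\chi_{x_0,r}(x)=\chi(|x-x_0|^2/r^2).$$
Also fix a compactly supported $C^\infty$ function $\zeta$ with $\zeta(x)=x$ on $[-1,1]$. We use two elementary facts.

*Packing.* Under (5) there is $c_0\le1/8$ with the following property. Given a support point $v$, a radius $r\le1$ and an integer $N\ge1$, put $r'=c_0rN^{-1/d}$. Then there are $N$ support points whose balls of radius $2r'$ are disjoint and contained in $B(v,r)$.

To see this, take a maximal set of support points in $B(v,r/2)$ at mutual distances above $4r'$. By (5) it has at least $K^{-2}(r/8r')^d$ elements. This is at least $N$ when $c_0$ is small.

*Scaling.* Let $G_a$ be finitely many smooth maps supported in $B(0,2)$, with derivatives of orders $0,\dots,\lceil\gamma\rceil$ bounded by $C$. Let $r\le1$, and let the balls $B(x_a,2r)$ be disjoint. The $j$th derivative of
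$$r^\gamma\sum_aG_a((x-x_a)/r)$$
is then bounded by $Cr^{\gamma-j}$. The bounds for the last two orders show that this function has $\gamma$-Hölder norm bounded by a constant.

**Proof of Proposition 1.** By Lemma A.2(a) we may assume $q<\infty$. Indeed, for $q=\infty$ we can work in a subspace of dimension $\max(n,q_0)$ and compose the regression functions with the orthogonal projection.

Let $t=t_n$. Choose $k$ with $\Phi_k(t)=\Phi(t)$, and a minimizing $y$ with levels $z$. If $q<q_0+\ell$, choose $k=0$ instead. In that case $\tau\le C$, so $\Phi(t)\ge\beta t-C=\Phi_0(t)-C$ and only a constant is lost.

*Step 1: nested balls.* Put $n_0=\lfloor2^{dy_0}\rfloor$. If $k\ge1$, let $b$ be the largest power of two with $kb\le q-q_0$, so that $b\asymp q$. For $1\le i\le k$, let $n_i$ be the largest power of two not exceeding $\min(b,2^{dy_{k+1-i}})$. Since $2^{dy_{k+1-i}}\le q$, we have $n_i\asymp2^{dy_{k+1-i}}$.

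Set $r_{-1}=1$ and $r_i=c_0r_{i-1}n_i^{-1/d}$, so that $r_i\asymp2^{-z_i}$. Repeated packing gives support points $v_{a_0\dots a_i}$, with $a_l\in[n_l]$. At each level $i$, the balls $B(v_{a_0\dots a_i},2r_i)$ are disjoint. For $i\ge1$, each lies inside $B(v_{a_0\dots a_{i-1}},r_{i-1})$.

At the last level put $\varphi_a=\chi_{v_a,r_k}$ for $a=(a_0,\dots,a_k)$. There are $N=\prod_in_i\asymp2^{dt}\asymp r_k^{-d}$ such functions. By (5) they meet the probability conditions of Lemma A.5.

If $k=0$, take $\psi=0$ and $m_\sigma=cr_0^\beta\sum_a\sigma_a\varphi_a(v)$. These functions lie in $\mathcal F_\beta$ by scaling, and Lemmas A.5 and A.2(a) finish the proof. From now on $k\ge1$.

*Step 2: the additional regressors.* With $g$ from Lemma A.4, define maps into $R^b$ by
$$\psi_i=r_i^\alpha\sum_{a_0,\dots,a_i}\chi_{v_{a_0\dots a_i},r_i}\,e_{a_i}\quad(1\le i<k),\qquad\psi_k=r_k^\alpha\sum_a\varphi_a\,g_{(a_1,\dots,a_k)}.$$
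Let $\psi=c_2(\psi_1,\dots,\psi_k)$, padded with zeros to dimension $q-q_0$. By scaling, a small constant $c_2$ makes $\psi$ $1$-Lipschitz, with $\alpha$-Hölder norm at most $1$ and $|\psi|\le r_0$. Hence $X=(V,\psi(V))$ has a distribution in $\mathcal P_\alpha(d)$.

*Step 3: the regression functions.* Let $G$ be the set of arrays for which Lemma A.4 supplies a form, and let $\Sigma=G^{n_0}$. Write $x=(v,w_1,\dots,w_k,w')$ with $w_i\in R^b$. For $\sigma=(\sigma^{a_0})_{a_0\in[n_0]}\in\Sigma$, define
$$m_\sigma(x)=c_3\,r_0^{\beta-k}\sum_{a_0}\chi_{(v_{a_0},0),r_0}(x)\,T_{\sigma^{a_0}}[w_1,\dots,w_k].$$

The derivatives of $x\mapsto\chi(|x|^2)\,T[w_1,\dots,w_k]$ up to order $\ell+1$ are bounded by $C\|T\|$ in every dimension. This follows from the product and chain rules, because the derivatives of $|x|^2$ have norm at most $4$ on $B(0,2)$. By homogeneity of $T$ and scaling, $m_\sigma\in\mathcal F_\beta$ for a small constant $c_3$.

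Now evaluate $m_\sigma$ at $(v,\psi(v))$. It vanishes unless $\varphi_a(v)\ne0$ for some $a$. In that case the nesting of the balls gives $\psi_i(v)=r_i^\alpha e_{a_i}$ for $i<k$. It also gives $|v-v_{a_0}|^2+|\psi(v)|^2\le2r_0^2$, so the cutoff with index $a_0$ equals $1$ and the others vanish. Lemma A.4 yields
$$m_\sigma(X)=A\sum_a\sigma_a\varphi_a(V),\qquad A=c_3c_2^k\,r_0^{\beta-k}(r_1\cdots r_k)^\alpha\,n_k^{-1/2}.$$
By (A.1), $A\asymp2^{-\Phi(t)}$.

The set $G$ contains at least three quarters of all arrays. So at least half of its members stay in $G$ when a given sign is reversed, and the same holds for $\Sigma$. Lemmas A.5 and A.2(a) give
$$R_n(\{P_X\})\ge c\min\big(2^{-2\Phi(t)},\,2^{dt}/n\big)=c\,\rho_\alpha(n,q).\qquad\blacksquare$$

**Proof of Theorems 1 and 2.** The lower bound is Proposition 1. For $q<\infty$, the upper bound follows from Lemma A.3 with $t=t_n$, together with Lemmas A.1 and A.2(a). For the exceptional case, note that $t_n\le d^{-1}\log_2n$.

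For $q=\infty$, project orthogonally on a subspace of dimension $n+1$ containing $X_1,\dots,X_{n+1}$. This fixes the points and preserves the conditions of Definitions 1 and 2. The restriction of $m$ to the subspace belongs to $\mathcal F_\beta$. So Lemma A.3 applies with $q=n+1$, and $\rho_\alpha(n,n+1)=\rho_\alpha(n,\infty)$.

For Theorem 1, take $\alpha=1$ and $q_0=\lceil d\rceil$. Then $\beta_k=\beta$ and $\theta_k$ is nondecreasing in $k$, so the maximum defining $\rho_1$ occurs at $k=\ell$. For $\gamma\le\beta\le\ell+1$ we have $\theta_\ell(\gamma)=\theta(\gamma)$, which gives (6). $\blacksquare$

**Proof of Theorem 3.** *Lower bound.* It suffices to prove the bound $cn^{-2\gamma/(2\gamma+d)}$ for a value $\gamma$ that attains the minimum in $\beta_*$.

For $\gamma=\beta$, use the construction with $k=0$ from Proposition 1, with $n_0\asymp n^{d/(2\beta+d)}$. Place it in a fixed $q_0$-dimensional subspace of $\Xi$, and compose the regression functions with a bounded projection on that subspace.

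For $\gamma=1+d(1-1/p)$ we use the theorem of Maurey and Pisier (1976): $\Xi$ contains a subspace $2$-isomorphic to $\ell_p^b$ for every $b$, where $p=p(\Xi)$. Take $b=q_0+N$ and a $d$-regular $V$. Packing gives $N$ functions $\varphi_a=\chi_{v_a,r}$ with disjoint supports and $r\asymp N^{-1/d}$. In this subspace put
$$X=\big(V,\ r\varphi_1(V),\dots,r\varphi_N(V)\big).$$
This is a Lipschitz image of $V$, with a constant independent of $N$.

The functional $L_\sigma(v,w)=N^{1/p-1}\sum_a\sigma_aw_a$ has norm $1$ on $\ell_p^b$. By Hahn–Banach it extends to $\Xi$ with bounded norm. For small $c$, the functions $m_\sigma=c\,\zeta\circ L_\sigma$ belong to $\mathcal F_\beta$. They satisfy Lemma A.5 with $A\asymp N^{-\gamma/d}$. Take $N\asymp n^{d/(2\gamma+d)}$.

In the remaining case $\beta>2$ and $d(1-1/p)>1$, so $p>1$ and $d>2$. A space of type greater than $1$ contains uniformly Euclidean subspaces of every finite dimension that are the ranges of uniformly bounded projections (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1982). Transfer the construction of Proposition 1, with $\alpha=1$ and $q\ge n$, to such a subspace. Compose the regression functions with the projection and multiply them by a small constant. This gives the bound with $\gamma=2$.

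*Upper bound in case (a).* Let $\widehat m_h(x)$ be the average of the $Y_i$ with $X_i\in B(x,h)$, or zero if there are none. Their number $Z$ is binomial, so
$$E(\widehat m_h(x)-m(x))^2\le h^{2\min(\beta,1)}+E\frac2{Z+1}\le h^{2\min(\beta,1)}+\frac2{nP_X(B(x,h))}.\tag{C.1}$$
A cover by balls of radius $h/2$ gives $\int P_X(B(x,h))^{-1}dP_X\le M(2/h)^d$. In case (a) we have $\beta_*=\min(\beta,1)$. Take $h=n^{-1/(2\beta_*+d)}$.

*Upper bound in the other cases.* Since $\mathcal F_\beta\subset\mathcal F_2$ for $\beta>2$, we may assume $1<\beta\le2$. Suppose that $\Xi$ has type $p_1$, and put $\lambda=1+d(1-1/p_1)$. Assume $\lambda\ne\beta$, and let $\gamma=\min(\beta,\lambda)$. We prove the bound $Cn^{-2\gamma/(2\gamma+d)}$. Taking $p_1=p$ then gives (b), and letting $p_1$ increase to $p$ gives the general statement.

Points $x_1,\dots,x_N$ are *$\varepsilon$-shattered* if there are numbers $b_i$ such that, for every choice of signs $\sigma_i$, some $m\in\mathcal F_\beta$ has $\sigma_i(m(x_i)-b_i)\ge\varepsilon$ for all $i$. Suppose that $N\ge2M$ support points are $\varepsilon$-shattered.

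Build the cells of Step 1 of Lemma A.3 on these points. Let $t$ be the largest integer with $M2^{dt}\le N/2$, and put $h=2^{-t}\asymp N^{-1/d}$. There are $N'\ge N/4$ disjoint pairs $(x_i,x_i')$, each contained in a single $t$-cell. For each pair,
$$m(x_i)-m(x_i')=\sum_{j=0}^tF_j[x_i-x_i']+O(h^\beta),$$
where $F_0=Dm(\pi_0)$ and $F_j=Dm(\pi_j)-Dm(\pi_{j-1})$. The functional $F_j$ is constant on $j$-cells and has norm at most $C2^{-j(\beta-1)}$.

Give the two points of each pair opposite random signs, independently across pairs. Let $N_Q$ be the number of pairs in the cell $Q$. Shattering and the type inequality give
$$2\varepsilon N'\le E\sup_m\sum_i\sigma_i\big(m(x_i)-m(x_i')\big)\le CN'h^\beta+Ch\sum_{j=0}^t2^{-j(\beta-1)}\sum_{j\text{-cells }Q}N_Q^{1/p_1}.$$
By Hölder's inequality, the inner sum is at most $N'^{1/p_1}(M2^{dj})^{1-1/p_1}$. Hence
$$\varepsilon\le Ch^\beta+Ch^\lambda\sum_{j=0}^t2^{j(\lambda-\beta)}\le Ch^\gamma.$$
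Thus every $\varepsilon$-shattered subset of the support has at most $C\varepsilon^{-d/\gamma}$ points. The case $N<2M$ is included, because shattering forces $\varepsilon\le1$.

We now use a theorem of Rudelson and Vershynin (2006). If the shattering dimension of a class is at most $C\varepsilon^{-r}$ for every $\varepsilon>0$, then the logarithm of its $\varepsilon$-covering number in $L^2(\mu)$ is at most $C'\varepsilon^{-r}$. This holds for all finitely supported probability measures $\mu$, with $C'$ depending only on $C$ and $r$.

Given $X_1,\dots,X_{n+1}$, let $\mathcal G\subset[-1,1]^{n+1}$ be a smallest set of rational vectors within $\varepsilon\sqrt{n+1}$ of every $\mathbf m$. For measurability, take the first such set in a fixed enumeration. Then $\log|\mathcal G|\le C\varepsilon^{-d/\gamma}$.

Exponential weighting of the members of $\mathcal G$ gives forecasts $\widehat Y_i$, depending on $\mathcal G$ and $Y_1,\dots,Y_{i-1}$, such that
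$$\sum_i(\widehat Y_i-Y_i)^2\le\min_{g\in\mathcal G}\sum_i(g_i-Y_i)^2+8\log|\mathcal G|$$
(Cesa-Bianchi and Lugosi, 2006, Section 3.3). Take expectations, first given the regressors. The error variances cancel, leaving
$$\frac1{n+1}\sum_iE(\widehat Y_i-m(X_i))^2\le\varepsilon^2+\frac{C\varepsilon^{-d/\gamma}}{n+1}.$$
Each $\widehat Y_i$ is an estimator built from the other $n$ observations and evaluated at the independent point $X_i$. Apply all $n+1$ of these rules to the given sample and average the results. By convexity, the average obeys the same risk bound. Take $\varepsilon=n^{-\gamma/(2\gamma+d)}$. $\blacksquare$

**Proof of Theorem 4.** By Mazur's theorem, $\Xi$ contains a normalized basic sequence. Its coordinate functionals are uniformly bounded and extend to $\Xi$ by Hahn–Banach. Index the vectors $e_w$ and functionals $e_w^*$ by nonempty finite binary words. Let $W$ be a sequence of independent fair bits, write $W|j$ for its first $j$ terms, and put
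$$X=\sum_{j\ge1}2^{-j/d}e_{W|j}.$$

If two sequences first differ at position $j$, their images are at distance $\asymp2^{-j/d}$. The upper bound is the triangle inequality, and the lower bound follows by applying $e^*_{W|j}$. So $P_X$ is $d$-regular, and (C.1) gives the upper bound in the theorem.

Let the support point $x$ correspond to the sequence $w$. For small $c$, the functions $m_\pm=\pm c\,\zeta\circ e^*_{w|j}$ belong to $\mathcal F_\beta$. On the support they equal $\pm c2^{-j/d}$ on a set of probability $2^{-j}$ containing $x$, and vanish elsewhere.

With $Y\in\{\pm1\}$, the two sample distributions have divergence at most $6c^2n2^{-j(1+2/d)}$. Choose the smallest $j\ge1$ with $2^{j(1+2/d)}\ge n$. For small $c$ the total variation distance is then at most $1/2$. Under one of the two distributions, any estimator has mean squared error at $x$ at least
$$\tfrac12c^22^{-2j/d}\asymp n^{-2/(2+d)}.\qquad\blacksquare$$
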